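\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mean}{\operatorname{mean}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\oco}{\texttt{OCO}}
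\newcommand{\adanorm}{\texttt{AdaGrad-Norm}}

\title{Small Gradient Sum Regret for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $G^\star$ regret of Gao, He and Udell is governed by $\sum_t\|\nabla\ell_t(x^\star)\|^2$, which grows linearly unless the losses nearly share a stationary point. We show that the sum can be moved inside the norm. Let $S^\star$ be the largest norm of a sum of consecutive gradients, evaluated at the fixed decision that makes it smallest. For convex $M$-Lipschitz losses on a set of diameter $D$ in $\R^n$, a parameter-free algorithm has regret $\Ocal(\sqrt{n\log(2n)}\,D(S^\star+M))$ at every horizon. Thus cancellation of the gradients at one unknown point implies bounded regret, without smoothness, curvature, interpolation or slow variation. We determine the minimax regret in terms of $S^\star$ up to a factor $\Ocal(\sqrt{\log(2n)})$, for Lipschitz and for smooth losses, in every dimension and at every horizon. We also give a dimension-free first-order method that adapts to cancellation along every partition of the rounds at once. Up to logarithmic factors, the $G^\star$ bound is the case of the finest partition.
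\end{abstract}

\section{Introduction}\label{sec:intro}

In online convex optimization (\oco), a learner picks a point $x^t$ in a convex set $\X\subseteq\R^n$ in each round $t=1,\dots,T$, after which an adversary reveals a convex loss $\ell_t$. The learner is judged by its regret
\[
\textstyle \rho_T(x)\coloneqq\sum_{t=1}^T[\ell_t(x^t)-\ell_t(x)],\qquad \rho_T\coloneqq\max_{x\in\X}\rho_T(x)=\rho_T(x^\star).
\]
The worst-case rate $\sqrt T$ \cite{zinkevich} improves when the losses are curved \cite{hak}, change slowly \cite{chiang}, or nearly share a minimizer \cite{sst}. Gao, He and Udell \cite{ghu} recently sharpened the last of these results. For $L$-smooth losses on a set of diameter $D$, they prove that \adanorm{} satisfies
\begin{equation}\label{eq:ghu}
\textstyle \rho_T(x)\le D\sqrt{2G_T(x)}+LD^2,\qquad G_T(x)\coloneqq\sum_{t=1}^T\|\nabla\ell_t(x)\|^2 .
\end{equation}
The regret is therefore controlled by the gradients at a single point.

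However, \eqref{eq:ghu} uses only the lengths of these gradients. At an interior optimum the gradients sum to zero, and for seasonal, shuffled or low-discrepancy data they cancel over much shorter windows. On such data $G_T(x^\star)$ is typically of order $T$, and \eqref{eq:ghu} gives only the worst-case rate.

For linear losses, cancellation is easy to exploit, since the learner can stand still. For convex losses this fails. The gradients cancel only at an unknown point, so the learner must move to find it, and oscillating gradients can punish every move. This paper asks how much regret the search must cost.

\paragraph{Contributions.}
We answer this question in terms of $S_T^\star=\inf_{x\in\X}\max_{J}\|\sum_{t\in J}\nabla\ell_t(x)\|$, where $J$ ranges over intervals of rounds.
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item We give a parameter-free algorithm with regret $\Ocal(\sqrt{n\log(2n)}\,D(S_T^\star+M))$ for convex $M$-Lipschitz losses (Theorem~\ref{thm:main}). There is no other dependence on $T$. The losses may be nonsmooth, and the gradients may be taken modulo the normal cone of $\X$.
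\item We prove lower bounds that determine the minimax regret under $S_T^\star\le B$ up to a factor $\Ocal(\sqrt{\log(2n)})$ (Corollary~\ref{coro:minimax}). For smooth losses it grows like $T^{1/3}$ until it saturates at about $\sqrt n\,DB$.
\item We give a dimension-free variant of \adanorm{} that competes with the best grouping of the rounds into batches, chosen in hindsight (Theorem~\ref{thm:batch}). We also show that the function-value analog of $S_T^\star$ does not give bounded regret: its optimal coefficient is $\Theta(n\log T)$ (Theorem~\ref{thm:drawdown}).
\end{itemize}

\subsection{Related literature}

\paragraph{Problem-dependent regret.}
The small-loss bound \cite{sst}, the $G^\star$ bound \cite{ghu} and the gradient variation bounds \cite{chiang,zjcz} all add up a nonnegative charge for each round. So do Sakaue's minimax-optimal small-loss bounds for Lipschitz losses \cite{sakaue-small}. The case $S_T^\star=0$ means that all losses share a minimizer. It is closely related to online inverse optimization and the cutting-plane game, where the optimal regret is $\Theta(\sqrt n)$ \cite{sakaue-tight,gupta}. In that case our bound is weaker by a factor $\sqrt{\log(2n)}$. When $S_T^\star$ is a positive constant, each of the problem-dependent bounds above can be of order $\sqrt T$, and we know of no earlier bound that is independent of $T$.

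\paragraph{Gradient sums in optimization.}
Partial sums of gradients, or of gradient errors, control the convergence of shuffled and quasi-Monte Carlo gradient methods \cite{mkr,lmd}. The rate $T^{-2/3}$ for smooth convex finite sums \cite{mkr} is the offline counterpart of our $T^{1/3}$ regime. These works study gradient methods on a fixed objective, whereas our losses are adversarial.

\paragraph{Techniques.}
Perturbed leaders with bounded density ratios come from \cite{kv,ajlmt}, and their average is a version of Sellke's functional Steiner point \cite{sellke}. The dead zone that we add is the dry friction rule from the theory of sweeping processes \cite{moreau}. Gaussian-weighted centroids were used by Bubeck et al.\ \cite{bklls} to chase nested convex bodies, with the same factor $\sqrt{n\log n}$. Enlarging a set before measuring its volume, and updating log-concave densities, are familiar from contextual search \cite{lls,lps}. Our batch thresholds are modeled on the restart schedule of \cite{luby}.

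\subsection{Notations}
Norms are Euclidean, $\mathbb B(y,r)$ is the closed ball of radius $r$ about $y$, and $\mathbf e_j$ is the $j$th basis vector. We write $\Pi_\X$ for projection and $\mathcal N_\X(x)$ for the normal cone. An interval is a set of consecutive rounds in $[T]=\{1,\dots,T\}$. For probability measures, $\mean$, $\TV$ and $\KL$ denote the mean, total variation distance and relative entropy. The symbols $\Ocal$ and $\Omega$ hide universal constants.

\section{Small gradient sum regret in online convex optimization}\label{sec:main}

This section defines the $S^\star$ regret and establishes its minimax rate. We use the following assumptions. No result requires both \ref{A1} and \ref{A3}.
\begin{enumerate}[leftmargin=28pt,itemsep=0pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
\item Each $\ell_t$ is convex and $L$-smooth on $\R^n$.\label{A1}
\item The set $\X$ is compact and convex, has nonempty interior, and has diameter at most $D$.\label{A2}
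\item Each $\ell_t$ is convex and $M$-Lipschitz on $\R^n$.\label{A3}
\end{enumerate}
Unless stated otherwise, the learner observes the whole function $\ell_t$ after playing $x^t$.

\subsection{$S^\star$ regret bound}

\begin{definition}
For an interval $I\subseteq[T]$ and a point $x\in\X$, let
\[
\textstyle S_I(x)\coloneqq\max_{J\subseteq I}\big\|\sum_{t\in J}\nabla\ell_t(x)\big\|,\qquad S_T(x)\coloneqq S_{[T]}(x),\qquad S_T^\star\coloneqq\inf_{x\in\X}S_T(x),
\]
where $J$ ranges over intervals. In results that assume \ref{A3}, the symbol $\nabla\ell_t(x)$ here stands for any element of $\partial\ell_t(x)+\mathcal N_\X(x)$, and the infimum also runs over these choices.
\end{definition}

\begin{rem}
The point where the gradients cancel need not be $x^\star$. By convexity, $\rho_T\le\rho_T(u)+DS_T(u)$ for every $u\in\X$.
\end{rem}

\paragraph{Connection with existing regret.}
If the vectors $\nabla\ell_t(u)$ are martingale differences, Doob's inequality gives $\E S_T(u)^2\le16\,\E G_T(u)$. In general, either of $S_T$ and $\sqrt{G_T}$ can exceed the other by a factor $\sqrt T$. Section~\ref{sec:batch} gives a common refinement.

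The algorithm behind \eqref{eq:ghu} does not adapt to $S_T^\star$. Take $\ell_t(x)=(-1)^{t+1}x$ on $[-1,1]$, so that $S_T^\star\le1$. In the rounds $t,t+1$ with $t\ge3$ odd, \adanorm{} loses its step size $\sqrt{2/t}$ against every fixed point. Its regret is $\Omega(\sqrt T)$.

\begin{exple}[Shuffled data with adversarial insertions]
Let $u$ minimize a sum of $N$ convex $M$-Lipschitz functions over $\X$. Modulo the normal cone, their subgradients at $u$ can be chosen to sum to zero and to have norm at most $2M$. Present the functions in passes, each in an arbitrary order. Then $S_T(u)\le2NM$ for all $T$. This remains true if an adversary inserts any number of other losses that are minimized at $u$.
\end{exple}

\begin{exple}[Quasi-periodic data]
Let $\ell_t(x)=f(x,\xi_t)$, where $\xi_t$ is the fractional part of $t(1+\sqrt5)/2$. Suppose that at one point $u$, the map $\xi\mapsto\nabla f(u,\xi)$ has integral zero and total variation $V$ on $[0,1]$. Koksma's inequality \cite{kn} gives $S_T(u)=\Ocal(V\log(2T))$. No regularity in $\xi$ is needed at any other point.
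\end{exple}

\begin{exple}[Telescoping errors]
Let $\ell_t(x)=h_t(x)+\ip{c_t-c_{t-1}}{x}$, where the convex functions $h_t$ share a minimizer and the unobserved vectors $c_t$ satisfy $\|c_t\|\le\beta$. Such errors arise when each rounding error is carried over to the next round. Then $S_T^\star\le2\beta$, although $\sum_t\|c_t-c_{t-1}\|^2$ can be of order $\beta^2T$.
\end{exple}

\subsection{Upper and lower bound for the $S^\star$ regret}

\begin{thm}\label{thm:main}
Under \ref{A2}, there is a deterministic algorithm, depending only on $\X$, that satisfies for every $T$
\begin{align*}
\rho_T&=\Ocal\big(\sqrt{n\log(2n)}\,D\,(S_T^\star+M)\big)&&\text{under \ref{A3}},\\
\rho_T&=\Ocal\big(\sqrt{n\log(2n)}\,D\,S_T^\star+LD^2\big)&&\text{under \ref{A1}}.
\end{align*}
\end{thm}

We outline the idea. If $S_T(u)\le B$, the cumulative loss is, up to a constant, a nonnegative function that increases with time plus a linear term of slope at most $B$. The learner sees only the sum. It must follow the first part while ignoring the second.

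We use two devices. The first is a perturbed leader that moves only when the force on it exceeds $2B$. This alone gives regret $\Ocal(nD(B+M))$. The second is a Gibbs measure, scaled so that a linear term of slope $B$ barely changes it. We recompute its mean only when the measure has changed by a constant amount, and run the first device in a ball of radius $D/\mathrm{poly}(n)$ around that mean. The Gibbs measure then never has to resolve finer scales. As a result, the mean is recomputed only $\Ocal(n\log(2n))$ times, whatever the horizon.

\paragraph{Lower bound.}
For $B>0$, define
\begin{align*}
\mathcal R_{\rm Lip}&\coloneqq\min\big\{\sqrt n\,D(B+M),\ MD\sqrt T\big\},\\
\mathcal R_{\rm sm}&\coloneqq LD^2+\min\big\{\sqrt n\,DB,\ DB\sqrt T,\ DB+(LD^4B^2T)^{1/3}\big\}.
\end{align*}

\begin{thm}\label{thm:lb}
Let $n,T\ge1$, let $B,D,L,M>0$, and let $\X=\mathbb B(0,D/2)$. For any randomized algorithm, there is a fixed loss sequence satisfying \ref{A3} and $S_T^\star\le B$ on which $\E\rho_T=\Omega(\mathcal R_{\rm Lip})$. There is also one satisfying \ref{A1} and $S_T^\star\le B$ on which $\E\rho_T=\Omega(\mathcal R_{\rm sm})$.
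\end{thm}

\begin{coro}\label{coro:minimax}
On the ball, the minimax regret over sequences with $S_T^\star\le B$ lies between $\Omega(\mathcal R)$ and $\Ocal(\mathcal R\sqrt{\log(2n)})$, where $\mathcal R=\mathcal R_{\rm Lip}$ under \ref{A3} and $\mathcal R=\mathcal R_{\rm sm}$ under \ref{A1}. The upper bounds hold on every set satisfying \ref{A2}.
\end{coro}

In particular, the factor $\sqrt n$ in Theorem~\ref{thm:main} is necessary even for quadratic losses.

\section{Applications and extensions}\label{sec:ext}

\subsection{A common refinement of the $G^\star$ and $S^\star$ regret}\label{sec:batch}

For a partition $\Pcal$ of $[T]$ into intervals, define
\[
\textstyle G_\Pcal(x)\coloneqq\sum_{I\in\Pcal}S_I(x)^2\qquad\text{and}\qquad m_\Pcal\coloneqq\max_{I\in\Pcal}|I|.
\]
The finest partition gives $G_T(x)$, and the coarsest gives $S_T(x)^2$. One first-order method adapts to all $2^{T-1}$ partitions.

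\begin{thm}\label{thm:batch}
Assume \ref{A1} and \ref{A2}, and let $\kappa=4(1+\lceil\log_2T\rceil)$. Algorithm~\ref{alg:batch} in the appendix satisfies, for every $x\in\X$,
\[
\rho_T(x)\le\min_{\Pcal}\Big\{D\sqrt{12\kappa\,G_\Pcal(x)}+6\kappa\,m_\Pcal LD^2\Big\}.
\]
It needs only $D$ and $T$, and uses one gradient and at most one projection per round.
\end{thm}

Up to logarithmic factors, singletons recover \eqref{eq:ghu}, and intervals of equal length give the dimension-free terms of $\mathcal R_{\rm sm}$ without knowledge of $L$ or $B$. By Theorem~\ref{thm:lb}, the dependence on $m_\Pcal$ cannot be dropped in high dimension. In fixed dimension, long intervals carry no penalty.

\begin{prop}\label{prop:piecewise}
Assume \ref{A2} and \ref{A3}, and let $B\ge M$. Suppose that, for some $u\in\X$ and some partition into $N$ intervals, $S_I(u)\le B$ on each interval. An algorithm that knows $B$ and $N$, but not the partition, achieves $\rho_T=\Ocal(DB(n+\sqrt{nN}))$.
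\end{prop}

\subsection{Function values and subgradient feedback}

The small-loss bound is the function-value analog of the $G^\star$ bound. The corresponding analog of $S_T^\star$ is the \emph{drawdown}
\[
\textstyle \Delta_T^\star\coloneqq\min_{u\in\X}\ \max_{J\subseteq[T]}\ \max_{x\in\X}\ \sum_{t\in J}[\ell_t(u)-\ell_t(x)]\ \le\ DS_T^\star ,
\]
where $J$ again ranges over intervals.

\begin{thm}\label{thm:drawdown}
Assume \ref{A2} and \ref{A3}. Let $T\ge2$ and let $\Delta\ge MD$ be known. Algorithm~\ref{alg:cut} in the appendix observes only one subgradient at $x^t$ per round, and has $\rho_T=\Ocal(n\Delta\log T)$ whenever $\Delta_T^\star\le\Delta$.

Conversely, let $\X=\mathbb B(0,D/2)$ and $T\ge(4n\Delta/(MD))^4$. Every randomized algorithm, even one that observes the whole loss, has $\E\rho_T=\Omega(n\Delta\log T)$ on some fixed sequence with $\Delta_T^\star\le\Delta$.
\end{thm}

Hence bounded gradient sums give logarithmic regret under subgradient feedback. The lower bound shows that Theorem~\ref{thm:main} becomes false if $DS_T^\star$ is replaced by $\Delta_T^\star$.

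\section{Conclusion}

Bounded regret does not require small gradients at the comparator. It is enough that their partial sums stay bounded, and the optimal price is $\sqrt n$ up to a factor $\Ocal(\sqrt{\log(2n)})$. We have not closed this last gap. The algorithm of Theorem~\ref{thm:main} also uses the whole loss function and exact integrals, and we make no claim about its running time. Whether subgradient feedback allows a bound independent of $T$ remains open.

\begin{thebibliography}{99}\small
\bibitem{ajlmt} J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan, and A.~Tewari. Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{bklls} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
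\bibitem{chiang} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem{ghu} W.~Gao, C.~He, and M.~Udell. Small gradient norm regret for online convex optimization. arXiv:2601.13519, 2026.
\bibitem{gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.
\bibitem{kn} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{lls} A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. \emph{SODA}, 2021.
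\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 30, 2007.
\bibitem{lmd} Y.~Lu, S.~Y. Meng, and C.~De Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem{luby} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inf. Process. Lett.}, 47, 1993.
\bibitem{mkr} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{moreau} J.~J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differ. Equ.}, 26, 1977.
\bibitem{orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
\bibitem{lps} R.~Paes Leme, C.~Podimata, and J.~Schneider. Corruption-robust contextual search through density updates. \emph{COLT}, 2022.
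\bibitem{sakaue-small} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{sakaue-tight} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{sellke} M.~Sellke. Chasing convex bodies optimally. \emph{SODA}, 2020.
\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{zjcz} Y.~Zhao, A.~Jacobsen, N.~Cesa-Bianchi, and P.~Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of results in Section \ref{sec:main}}

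\subsection{Auxiliary results}

\begin{lem}\label{lem:lc}
The following standard facts hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \cite[Section 5]{lv} Let $Y$ be a real log-concave random variable with mean zero and standard deviation $s>0$. Then $\Pr[Y\ge0]\ge1/\me$, the density of $Y$ is at most $1/s$, and $\Pr[|Y|>\tau s]\le\me^{1-\tau}$ for $\tau\ge0$.
\item Let $\mu\propto\exp(-V(x)-\|x-x^0\|^2/(2\sigma^2))$ on $\X$, with $V$ convex. Every probability measure $\pi$ satisfies $\|\mean(\pi)-\mean(\mu)\|\le\sigma\sqrt{2\KL(\pi\|\mu)}$.
\end{enumerate}
\end{lem}
For (b), every exponential tilt of $\mu$ has covariance at most $\sigma^2I$ by the Brascamp--Lieb inequality \cite{bl}. Unit linear functionals are therefore $\sigma$-sub-Gaussian under $\mu$, and the variational formula for $\KL$ gives the claim.

A \emph{$B$-decomposition} of the losses is a representation
\[
\ell_t(x)=h_t(x)+\ip{c_t-c_{t-1}}{x}+\nu_t,\qquad h_t\ge0\text{ on }\X,\qquad\|c_t-c_s\|\le B\text{ for all }s,t,
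\]
with constants $\nu_t$. Each $h_t$ is convex. A decomposition restricts to any interval of rounds, and by a shift we may take $c_0=0$. Write $F_t=\sum_{s\le t}\ell_s$ and $H_t=\sum_{s\le t}h_s$. Then $F_t-H_t-\ip{c_t}{\cdot}$ is constant and $\|c_t\|\le B$.

If $S_T(u)\le B$ with gradients $b_t$ at $u$, then
\begin{equation}\label{eq:canonical}
\textstyle c_t=\sum_{s\le t}b_s,\qquad h_t(x)=\ell_t(x)-\ell_t(u)-\ip{b_t}{x-u}
\end{equation}
is a $B$-decomposition with $H_T(u)=0$. Decompositions are used only in the analysis.

\begin{lem}\label{lem:parts}
Given a $B$-decomposition and any $x,q_1,\dots,q_T\in\X$,
\[
\textstyle\sum_{t=1}^T[\ell_t(q_t)-\ell_t(x)]\le\sum_{t=1}^Th_t(q_t)-H_T(x)+BD+B\sum_{t=2}^T\|q_t-q_{t-1}\|.
\]
\end{lem}
\begin{proof}
Summation by parts gives $\sum_t\ip{c_t-c_{t-1}}{q_t-x}=\ip{c_T}{q_T-x}-\sum_{t\ge2}\ip{c_{t-1}}{q_t-q_{t-1}}$.
\end{proof}

The next two algorithms compute a point $p_t$ \emph{after} seeing $\ell_t$. The learner will play $x^t=p_{t-1}$.

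\subsection{Perturbed leader with friction}

\begin{algo}\label{alg:friction}
The inputs are a compact convex set $K\subseteq\X$, a number $B>0$ and $\varepsilon\in(0,1]$. Let $W\in\R^n$ have density proportional to $\exp(-\varepsilon\|w\|/(3B))$, and define
\[
\textstyle\Psi_t(z)=\E\max_{x\in K}\{\ip{z+W}{x}-F_t(x)\}.
\]
Set $z_0=0$ and $p_0=\nabla\Psi_0(0)$. For $t\ge1$, set
\[
z_t\in\argmin_{\|z\|\le2B}\{\Psi_t(z)-\ip{z}{p_{t-1}}\},\qquad p_t=\nabla\Psi_t(z_t).
\]
\end{algo}

The maximum is a convex Lipschitz function of $z+W$. It is thus differentiable almost everywhere, with gradient equal to the unique maximizer. Hence $\Psi_t$ is convex and differentiable, and its gradient is the expected maximizer, which lies in $K$.

\begin{lem}\label{lem:friction}
Suppose the losses have a $B$-decomposition and $K\subseteq\mathbb B(y,r)$. Let $\Sigma=\min_KH_T+3nBr/\varepsilon$. Then
\[
\textstyle\sum_{t=1}^Th_t(p_t)\le\me^\varepsilon\Sigma\qquad\text{and}\qquad B\sum_{t=1}^T\|p_t-p_{t-1}\|\le(\me^\varepsilon-1)\Sigma .
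\]
\end{lem}

\begin{proof}
Let $\phi_t(w)=\max_{x\in K}\{\ip wx-H_t(x)\}$, with maximizer $\chi_t(w)$, and let $\Phi_t(v)=\E\phi_t(v+W)$. Then $\Psi_t(z)-\Phi_t(z-c_t)$ does not depend on $z$. With $v_t=z_t-c_t$, we therefore have
\[
p_t=\nabla\Phi_t(v_t)=\E\chi_t(v_t+W),\qquad\|v_t\|\le3B,\qquad v_0=0.
\]
Let $d_t=\Phi_{t-1}-\Phi_t$. Testing the maximum in $\phi_{t-1}(w)$ at $\chi_t(w)$ gives
\begin{equation}\label{eq:pointwise}
\phi_{t-1}(w)-\phi_t(w)\ge h_t(\chi_t(w))\ge0 .
\end{equation}
The density of $v_t+W$ is at most $\me^\varepsilon$ times that of $W$. Since the left side of \eqref{eq:pointwise} is nonnegative, $d_t(v_t)\le\me^\varepsilon d_t(0)$. Moreover, $\E W=0$ and $\E\|W\|=3nB/\varepsilon$, so
\[
\textstyle\sum_td_t(0)=\Phi_0(0)-\Phi_T(0)\le\E\max_{x\in K}\ip{W}{x-y}+\min_KH_T\le\Sigma .
\]
By Jensen's inequality and \eqref{eq:pointwise}, $h_t(p_t)\le d_t(v_t)$. This proves the first claim.

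For the second, optimality of $z_t$ gives $\ip{p_t-p_{t-1}}{z-z_t}\ge0$ whenever $\|z\|\le2B$. If $p_t\ne p_{t-1}$, take $z=c_t-B(p_t-p_{t-1})/\|p_t-p_{t-1}\|$. In all cases we obtain
\[
B\|p_t-p_{t-1}\|\le\ip{v_t}{p_{t-1}-p_t}.
\]
Sum by parts, and use convexity first of $\Phi_{t-1}$ and then of $\Phi_T$:
\begin{align*}
\textstyle B\sum_t\|p_t-p_{t-1}\|
&\textstyle\le\sum_t\ip{v_t-v_{t-1}}{p_{t-1}}-\ip{v_T}{p_T}\\
&\textstyle\le\sum_t[\Phi_{t-1}(v_t)-\Phi_{t-1}(v_{t-1})]-\ip{v_T}{p_T}\\
&\textstyle=\sum_td_t(v_t)+\Phi_T(v_T)-\ip{v_T}{p_T}-\Phi_0(0)\\
&\textstyle\le\sum_td_t(v_t)+\Phi_T(0)-\Phi_0(0)\\
&\textstyle=\sum_t[d_t(v_t)-d_t(0)]\le(\me^\varepsilon-1)\Sigma .\qedhere
\end{align*}
\end{proof}

\subsection{The two-scale algorithm}

Given $B>0$, set
\[
r=\frac{D}{(10n)^3},\qquad\Lambda=n\log\frac Dr=3n\log(10n),\qquad\sigma=\frac D{\sqrt\Lambda},\qquad\eta=\frac1{100B\sigma}.
\]
Since $\Lambda\le100n^4$, we have $r\le\sigma/(100n)$. For a continuous convex function $f$ and $x\in\X$, define
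\[
f^r(x)=\min\{f(x'):x'\in\X\cap\mathbb B(x,r)\}.
\]
The function $f^r$ is convex, and $(f+g)^r\ge f^r+g^r$.

\begin{algo}\label{alg:twoscale}
Fix $x^0\in\X$. After seeing $\ell_t$, form the probability density
\[
\pi_t(x)\propto\exp\big(-\eta F_t^r(x)-\|x-x^0\|^2/(2\sigma^2)\big),\qquad x\in\X.
\]
The rounds are divided into blocks, and the first block starts at round $1$. If the current block started at round $a$ and $\TV(\pi_t,\pi_a)>1/10$, a new block starts at round $t$.

In a block starting at round $a$, let $y=\mean(\pi_a)$. Run a fresh copy of Algorithm~\ref{alg:friction}, with $K=\X\cap\mathbb B(y,r)$ and $\varepsilon=1$, on $\ell_a,\ell_{a+1},\dots$, and output its points $p_a,p_{a+1},\dots$.
\end{algo}

\begin{lem}\label{lem:twoscale}
Suppose the losses have a $B$-decomposition with $H_T(u)=0$ for some $u\in\X$. Then Algorithm~\ref{alg:twoscale} satisfies
\[
\sum_{t=1}^Th_t(p_t)=\Ocal(BD\sqrt\Lambda),\qquad\sum_{t=2}^T\|p_t-p_{t-1}\|=\Ocal(D\sqrt\Lambda),\qquad\sum_{t=2}^T\|p_t-p_{t-1}\|^2=\Ocal(D^2).
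\]
\end{lem}

\begin{proof}
We compare $\pi_t$ with the unobserved probability density
\[
\mu_t(x)=Z_t^{-1}\exp\big(-\eta H_t^r(x)-\|x-x^0\|^2/(2\sigma^2)\big),\qquad x\in\X .
\]
The function $H_t^r$ is nondecreasing in $t$. Hence $Z_t$ is nonincreasing, and $\mu_t/\mu_s\le Z_s/Z_t$ for $s\le t$. It follows that
\begin{equation}\label{eq:monotone}
\KL(\mu_t\|\mu_s)\le\log(Z_s/Z_t),\qquad\TV(\mu_t,\mu_s)\le1-Z_t/Z_s\le\log(Z_s/Z_t).
\end{equation}
Also, $H_T^r$ vanishes on $u+(r/D)(\X-u)$, a subset of $\X$ of volume $\me^{-\Lambda}\mathrm{vol}(\X)$. The Gaussian factor lies between $\me^{-\Lambda/2}$ and $1$ on $\X$. Therefore
\begin{equation}\label{eq:budget}
\log(Z_0/Z_T)\le\tfrac32\Lambda .
\end{equation}

\paragraph{Step 1. The linear term has little effect.}
Moving by at most $r$ changes $\ip{c_t}{\cdot}$ by at most $Br$. Thus $\pi_t\propto\me^{-\psi}\mu_t$, where $|\psi(x)-\eta\ip{c_t}{x}|\le\eta Br\le10^{-4}$. Let $k=\KL(\pi_t\|\mu_t)$. By Lemma~\ref{lem:lc}(b),
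\[
k\le k+\KL(\mu_t\|\pi_t)=\E_{\mu_t}\psi-\E_{\pi_t}\psi\le\tfrac1{100}\sqrt{2k}+2\cdot10^{-4}\le\tfrac k2+3\cdot10^{-4}.
\]
So $k\le6\cdot10^{-4}$. Pinsker's inequality and Lemma~\ref{lem:lc}(b) give
\begin{equation}\label{eq:close}
\TV(\pi_t,\mu_t)\le\tfrac1{50},\qquad\|\mean(\pi_t)-\mean(\mu_t)\|\le\tfrac\sigma{25}.
\end{equation}

\paragraph{Step 2. There are few blocks.}
Let the blocks start at $a_1<\dots<a_N$, with centers $y_1,\dots,y_N$. For $j<N$, put $\delta_j=\log(Z_{a_j}/Z_{a_{j+1}})$. The rule for starting a block, together with \eqref{eq:monotone} and \eqref{eq:close}, gives $\delta_j\ge\frac1{10}-\frac2{50}=\frac3{50}$. By \eqref{eq:budget},
\begin{equation}\label{eq:count}
\textstyle\sum_{j<N}\delta_j\le\frac32\Lambda\qquad\text{and}\qquad N\le1+25\Lambda\le26\Lambda .
\end{equation}

\paragraph{Step 3. Each small ball contains a good point.}
Consider a block $I=\{a,\dots,b\}$ with center $y$ and set $K$, and let $h_I=\sum_{t\in I}h_t$. The point $y$ is interior to $\X$, so $h_I^r$ has a subgradient $g$ there. On $U=\{x\in\X:\ip g{x-y}\ge0\}$ we have $h_I^r\ge h_I^r(y)$.

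The measure $\pi_a$ is log-concave with mean $y$. So $\pi_a(U)\ge1/\me$, by Lemma~\ref{lem:lc}(a) if $g\ne0$ and trivially otherwise. Since $\TV(\pi_b,\pi_a)\le1/10$, the bound \eqref{eq:close} gives $\mu_b(U)\ge\frac1\me-\frac1{10}-\frac1{50}>\me^{-2}$. On the other hand, $H_b^r\ge H_{a-1}^r+h_I^r$ gives $\mu_b(U)\le\me^{-\eta h_I^r(y)}Z_{a-1}/Z_b$. Hence
\[
\min_Kh_I=h_I^r(y)\le\eta^{-1}\big(2+\log(Z_{a-1}/Z_b)\big).
\]
Let $\Sigma_j$ be the quantity $\Sigma$ of Lemma~\ref{lem:friction} for block $j$. Summing over the blocks and using \eqref{eq:budget}, \eqref{eq:count} and $nr\le\sigma$, we get
\[
\textstyle\sum_j\Sigma_j\le\eta^{-1}(2N+\frac32\Lambda)+3nBrN=\Ocal(B\sigma\Lambda)=\Ocal(BD\sqrt\Lambda).
\]
Lemma~\ref{lem:friction} now proves the first claim.

\paragraph{Step 4. Movement.}
By Lemma~\ref{lem:friction} and the last display, the steps inside blocks have total length $\Ocal(\sigma\Lambda)=\Ocal(D\sqrt\Lambda)$. Each has length at most $2r\le\sigma$, so their squares sum to $\Ocal(\sigma^2\Lambda)=\Ocal(D^2)$.

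By Lemma~\ref{lem:lc}(b), \eqref{eq:monotone} and \eqref{eq:close}, the step from block $j$ to block $j+1$ has length at most
\[
\|y_{j+1}-y_j\|+2r\le\sigma\big(\sqrt{2\delta_j}+1\big).
\]
By \eqref{eq:count}, the squares of these lengths sum to $\Ocal(D^2)$. By Cauchy--Schwarz, the lengths sum to $\Ocal(D\sqrt N)=\Ocal(D\sqrt\Lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We may take $D$ to be the diameter of $\X$. Let $E=MD\sqrt\Lambda$ under \ref{A3}, and $E=LD^2$ under \ref{A1}.

\paragraph{Known $B$.}
Suppose $B>S_T^\star$, and use the decomposition \eqref{eq:canonical}. Run Algorithm~\ref{alg:twoscale}, set $p_0=x^0$, and play $x^t=p_{t-1}$. Under \ref{A3}, $h_t$ is $(M+B)$-Lipschitz, so
\[
h_t(p_{t-1})\le h_t(p_t)+(M+B)\|p_t-p_{t-1}\|.
\]
Under \ref{A1}, $h_t$ is $L$-smooth and nonnegative on $\R^n$. Then $\|\nabla h_t\|^2\le2Lh_t$, and smoothness gives
\[
h_t(p_{t-1})\le2h_t(p_t)+L\|p_t-p_{t-1}\|^2 .
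\]
The first step has length at most $D$. In both cases, Lemma~\ref{lem:parts} with $q_t=p_{t-1}$ and Lemma~\ref{lem:twoscale} yield
\begin{equation}\label{eq:knownB}
\rho_T\le C(BD\sqrt\Lambda+E)
\end{equation}
for a universal constant $C\ge1$. The same bound holds for a fresh run on any interval in $[T]$.

\paragraph{Unknown $B$.}
Work in epochs, each with a budget $R$. The first epoch has $R=0$ and plays $x^0$. Every later epoch runs the preceding algorithm afresh with $B=R/(2CD\sqrt\Lambda)$. After each round, compute the regret $R'$ of the current epoch against its best fixed point. If $R'>R$, end the epoch and give the next one budget $2R'$.

Let $\bar R=2C(S_T^\star D\sqrt\Lambda+E)$. If $R>\bar R$, then $B>S_T^\star$, and \eqref{eq:knownB} bounds the regret of the epoch by $R/2+CE\le R$. Such an epoch does not end by time $T$.

One round increases $R'$ by at most $MD$ under \ref{A3}, and by at most $(S_T^\star+LD)D$ under \ref{A1}. In either case the increase is at most $\bar R$. So every completed epoch has regret at most $2\bar R$. These regrets at least double from one epoch to the next, so they sum to at most $4\bar R$. An unfinished epoch has regret at most its budget, which is at most $4\bar R$. Regret is subadditive over epochs, and hence $\rho_T\le8\bar R$.\qed

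\subsection{Proof of Theorem \ref{thm:lb}}

Each construction is a random sequence independent of the learner, so averaging yields a fixed sequence. All signs $s_j$ and $\xi_t$ are independent and uniform. Unused rounds have zero loss. Given $k\le n$, put $a=D/(2\sqrt k)$.

\paragraph{Smooth losses.}
The single loss $\frac L2(x_1-s_1D/2)^2$ has $S_T^\star=0$ and forces expected regret at least $LD^2/8$. The single loss $Bs_1x_1$ has $S_T^\star\le B$ and forces $DB/2$. Let
\[
k=\big\lfloor\min\{n,\ T/4,\ (LDT/(2B))^{2/3}\}\big\rfloor .
\]
Since $\mathcal R_{\rm sm}=\Ocal(LD^2+DB+DB\sqrt k)$, it remains to force regret $\Omega(DB\sqrt k)$ when $k\ge1$.

Let $\beta=B/2$, $m=\lceil\beta/(La)\rceil$ and $u=a\sum_{j\le k}s_j\mathbf e_j$. Stage $j\le k$ consists of the loss $-\beta s_jx_j$, followed by $m$ copies of
\[
\tfrac L2\big(s_jx_j-a+\tfrac\beta{Lm}\big)^2 .
\]
The stages use $k(m+1)\le2k+Bk^{3/2}/(LD)\le T$ rounds. In stage $j$ the gradients at $u$ are $-\beta s_j\mathbf e_j$, followed by $m$ copies of $\beta s_j\mathbf e_j/m$. All prefix sums thus have norm at most $\beta$, and $S_T(u)\le B$.

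The learner's expected loss is nonnegative, because $s_j$ is independent of its first decision in stage $j$. The loss of $u$ in each stage is $-\beta a+\beta^2/(2Lm)\le-\beta a/2$. The expected regret is at least $k\beta a/2=DB\sqrt k/8$.

\paragraph{A stopped walk.}
For an integer $q\ge1$, add up signs $\xi_t$ until the sum reaches $\pm q$ or $q^2$ signs have been used. Let $Y$ be the final sum and $\tau$ the number of signs. We have $\E Y^2=\E\tau$ by optional stopping, and $Y^2+\tau\ge q^2$ always. Therefore
\begin{equation}\label{eq:walk}
\E|Y|\ge\E Y^2/q\ge q/2 .
\end{equation}

\paragraph{Lipschitz losses.}
With $k=\min\{n,T\}$, the losses $M|x_j-as_j|$ for $j\le k$ have $S_T^\star=0$ and force expected regret at least $kMa=MD\sqrt k/2$. This suffices if $B\le2M$ or $T=1$. Otherwise, let
\[
q=\big\lfloor\min\{B/(2M),\sqrt{T/2}\}\big\rfloor\ge1,\qquad k=\min\{n,\lfloor T/(2q^2)\rfloor\}\ge1 .
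\]
Stage $j\le k$ first presents the losses $M\xi_tx_j$ along a stopped walk with final sum $Y_j$. Set $u_j=-a\sign Y_j$, and $u_j=0$ for $j>k$. The stage ends with $|Y_j|$ copies of $M|x_j-u_j|$, for which we choose the subgradient $-M(\sign Y_j)\mathbf e_j$ at $u$.

Each stage takes at most $2q^2$ rounds and returns the gradient sum to zero. All prefix sums have norm at most $Mq\le B/2$, so $S_T(u)\le B$. The learner's expected loss is nonnegative, and the loss of $u$ is $-Ma\sum_j|Y_j|$. By \eqref{eq:walk}, the expected regret is at least $MDq\sqrt k/4$. Since $q\sqrt k\ge\min\{q\sqrt n,\sqrt T/2\}$, this is $\Omega(\mathcal R_{\rm Lip})$.\qed

\subsection{Proof of Corollary \ref{coro:minimax}}

The lower bounds are Theorem~\ref{thm:lb}. Theorem~\ref{thm:main} gives the upper bounds that involve $n$, and online gradient descent gives $\Ocal(MD\sqrt T)$ \cite{zinkevich}.

For the remaining smooth bounds, split $[T]$ into $k$ intervals of length at most $\lceil T/k\rceil$, and run \adanorm{} on the $k$ summed losses. These losses are $L\lceil T/k\rceil$-smooth. If $S_T(u)\le B$, their gradients at $u$ have norm at most $B$. By \eqref{eq:ghu},
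\[
\rho_T\le\rho_T(u)+DB\le DB\sqrt{2k}+\lceil T/k\rceil LD^2+DB .
\]
For $k=\min\{T,\lceil(LDT/B)^{2/3}\rceil\}$, this is $\Ocal(LD^2+DB\sqrt k)$, as required.\qed

\section{Proof of results in Section \ref{sec:ext}}

\subsection{Proof of Theorem \ref{thm:batch}}

Write $g_t=\nabla\ell_t(x^t)$ and $g_J=\sum_{t\in J}g_t$.

\begin{algo}\label{alg:batch}
Start with $y^1\in\X$, $A_0=0$ and $\theta_1=0$. In batch $i$, play $y^i$ until the rounds $J_i$ of this batch first satisfy $\|g_{J_i}\|^2>\theta_i$. Then close the batch and set
\[
A_i=A_{i-1}+\|g_{J_i}\|^2,\qquad y^{i+1}=\Pi_\X\big[y^i-Dg_{J_i}/\sqrt{2A_i}\big],\qquad\theta_{i+1}=2^{j_i}/\kappa,
\]
where $j_i$ is the largest integer $j\in\mathbb Z$ such that $(A_{i-1},A_i]$ contains a multiple of $2^j$.
\end{algo}

Let $Q=\sum_i\|g_{J_i}\|^2$, including a last unclosed batch if there is one. For a sequence $v=(v_t)$ of vectors, define the seminorm
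\[
\textstyle\|v\|_\Pcal=\big(\sum_{I\in\Pcal}\max_{J\subseteq I}\|v_J\|^2\big)^{1/2},
\]
where $J$ ranges over intervals.

\begin{lem}\label{lem:partition}
Every partition $\Pcal$ satisfies $Q\le6\kappa\|g\|_\Pcal^2$.
\end{lem}

\begin{proof}
We first bound the thresholds. The intervals $(A_{i-1},A_i]$ are disjoint subsets of $(0,Q]$. So at most $Q/2^j$ indices have $j_i=j$, and each value of $j$ contributes at most $Q$ to $\sum_i2^{j_i}$. There are at most $\lceil\log_2T\rceil$ values with $Q/T<2^j\le Q$. The indices with $2^{j_i}\le Q/T$ contribute at most $Q$ together. Thus
\[
\textstyle\sum_i\theta_i\le(1+\lceil\log_2T\rceil)Q/\kappa=Q/4 .
\]

Fix $I\in\Pcal$ and put $\omega=\max_{J\subseteq I}\|g_J\|$. Suppose $J_p,\dots,J_q$ are the closed batches contained in $I$. Then $\omega>0$, and we can choose $j$ with $\kappa\omega^2\le2^j<2\kappa\omega^2$. For $p\le i<q$ we have $\theta_{i+1}<\|g_{J_{i+1}}\|^2\le\omega^2$, and so $j_i<j$. Hence $(A_{p-1},A_{q-1}]$ contains no multiple of $2^j$ and has length less than $2\kappa\omega^2$. Adding batch $J_q$, these batches contribute at most $(2\kappa+1)\omega^2$ to $Q$.

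At most one further closed batch $J_i$ ends in $I$. Before its last round, its sum had squared norm at most $\theta_i$. It therefore contributes at most $2\theta_i+2\omega^2$. An unclosed batch contributes at most its threshold. Summing over $I$ gives
\[
\textstyle Q\le(2\kappa+3)\|g\|_\Pcal^2+2\sum_i\theta_i\le(2\kappa+3)\|g\|_\Pcal^2+Q/2 .
\]
The claim follows because $\kappa\ge4$.
\end{proof}

The points $y^i$ are the iterates of \adanorm{} on the linear losses $g_{J_i}$. Its standard guarantee \cite{orabona} is $\sum_i\ip{g_{J_i}}{y^i-x}\le D\sqrt{2Q}$. We finish with the conversion used in \cite{ghu}.

Let $b_t=\nabla\ell_t(x)$ and $\zeta^2=\sum_t\|g_t-b_t\|^2$. The triangle inequality and Cauchy--Schwarz give $\|g\|_\Pcal\le\sqrt{G_\Pcal(x)}+\sqrt{m_\Pcal}\,\zeta$. Under \ref{A1},
\[
\ell_t(x^t)-\ell_t(x)\le\ip{g_t}{x^t-x}-\tfrac1{2L}\|g_t-b_t\|^2 .
\]
Summing over $t$, applying Lemma~\ref{lem:partition} and maximizing over $\zeta$, we obtain
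\[
\rho_T(x)\le D\sqrt{12\kappa G_\Pcal(x)}+D\sqrt{12\kappa m_\Pcal}\,\zeta-\frac{\zeta^2}{2L}\le D\sqrt{12\kappa G_\Pcal(x)}+6\kappa m_\Pcal LD^2 .
\]
This holds for every $\Pcal$.\qed

\subsection{Proof of Proposition \ref{prop:piecewise}}

Let $b_t$ be the gradients at $u$. Set $c_t=0$ at the last round of each interval of the partition. At other rounds, let $c_t$ be the sum of the $b_s$ from the start of the current interval through round $t$. Define
\[
h_t(x)=\ell_t(x)-\ell_t(u)-\ip{c_t-c_{t-1}}{x-u}+BD\cdot\mathbf 1\{t\text{ ends an interval}\}.
\]
The vector $b_t-(c_t-c_{t-1})$ equals $\sum_{s\in I}b_s$ if $t$ ends the interval $I$, and is zero otherwise. So $h_t\ge0$ on $\X$, and we have a $2B$-decomposition with $H^\star\coloneqq\min_\X H_T\le NBD$.

Run Algorithm~\ref{alg:friction} with $K=\X$ and parameter $2B$, and play $x^t=p_{t-1}$. Here $\Sigma=H^\star+6nBD/\varepsilon$. Use $\ell_t(p_{t-1})\le\ell_t(p_t)+M\|p_t-p_{t-1}\|$ and $M\le B$. Lemmas~\ref{lem:parts} and~\ref{lem:friction}, with $\me^\varepsilon-1\le2\varepsilon$, then give
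\[
\rho_T\le\big(\me^\varepsilon+2(\me^\varepsilon-1)\big)\Sigma-H^\star+2BD\le6\varepsilon NBD+44nBD/\varepsilon .
\]
Take $\varepsilon=\min\{1,\sqrt{n/N}\}$.\qed

\subsection{Proof of Theorem \ref{thm:drawdown}}

\begin{algo}\label{alg:cut}
Let $\gamma=1/250$, and start with the weight $w=\mathbf 1_\X$. In each batch, let $\pi\propto w$ and play $y=\mean(\pi)$. Let $g$ be the sum of the subgradients observed so far in the batch, and put $\alpha(x)=\ip g{x-y}/\Delta$. Close the batch when the standard deviation $s$ of $\alpha$ under $\pi$ first reaches $10$ or more. Then multiply $w$ by $\me^{-\gamma\alpha}\mathbf 1\{\alpha\le2\}$.
\end{algo}

\paragraph{Upper bound.}
The weight remains log-concave. One round changes $s$ by at most $MD/\Delta\le1$, so $s\le11$ always. Integrating the tail bound of Lemma~\ref{lem:lc}(a) gives
\[
\E_\pi[\me^{\gamma|\alpha|}-1]\le\frac{\me\gamma s}{1-\gamma s}\le0.13 .
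\]
When a batch closes, the same lemma gives $\pi(\alpha\le2)\le1-1/\me+2/10\le0.84$. Since $\me^{-\gamma\alpha}\mathbf 1\{\alpha\le2\}\le\mathbf 1\{\alpha\le2\}+\me^{\gamma|\alpha|}-1$, closing a batch never increases $\int w$. For the analysis, apply the update also to a last unclosed batch. This multiplies $\int w$ by at most $1.13$, so the final weight satisfies $\int w\le2\,\mathrm{vol}(\X)$.

Let $u$ attain $\Delta_T^\star$, and let $\alpha_i$ be the final function $\alpha$ of batch $i$. By convexity, $\alpha_i(u)\le1$ for each $i$, and $\rho_T(u)\le-\Delta\sum_i\alpha_i(u)$. For $x\in u+(\X-u)/T$ we have $\sum_i|\alpha_i(x)-\alpha_i(u)|\le MD/\Delta\le1$. No such $x$ is ever cut off, and its final weight is at least $\exp(\gamma\rho_T(u)/\Delta-\gamma)$. Comparing integrals gives
\[
T^{-n}\exp(\gamma\rho_T(u)/\Delta-\gamma)\le2 .
\]
Hence $\rho_T\le\rho_T(u)+\Delta=\Ocal(n\Delta\log T)$.

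\paragraph{Lower bound.}
We maintain a box $K$, initially the centered cube of side $D/(2\sqrt n)$. Make $k=\lfloor\log_{16}\sqrt T\rfloor\ge1$ sweeps, each with one stage per coordinate. In sweep $i\in\{0,\dots,k-1\}$, the stage for coordinate $j$ starts with side length $\lambda=4^{-i}D/(2\sqrt n)$ and some midpoint $z$ in that coordinate. Let $q=\lfloor\Delta/(2M\lambda)\rfloor\ge1$. Present the losses
\[
\tfrac M2\big[\xi_t(x_j-z)+\dist(x,K)\big]
\]
along the stopped walk of \eqref{eq:walk}, with final sum $Y$. Let $\varsigma=-\sign Y$, or $\varsigma=1$ if $Y=0$, and let $K'=\{x\in K:\varsigma(x_j-z)\ge\lambda/4\}$. Present $|Y|$ copies of
\[
\tfrac M2\big[\varsigma(x_j-z)+\dist(x,K')\big],
\]
and replace $K$ by $K'$. All losses satisfy \ref{A3}. A stage takes at most $2q^2$ rounds, so the total is at most $(n\Delta/(MD))^216^k\le T$. Fill the remaining rounds with zero losses.

Let $u$ lie in the final box. The linear terms of a stage cancel, so each complete stage sums to a nonnegative function that vanishes at $u$. The learner's expected loss during the walk is nonnegative. Each of the $|Y|$ later losses is at least $M\lambda/8$ everywhere. By \eqref{eq:walk}, each stage contributes expected regret at least $M\lambda q/16\ge\Delta/64$. The total is $\Omega(n\Delta\log T)$.

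It remains to bound the drawdown. On an interval $J$ within a stage, the signs in the linear terms sum to some $Y_J$ with $|Y_J|\le\min\{2q,|J|\}$. With $K$ the box at the start of the stage, every $x$ satisfies
\[
\textstyle\sum_{t\in J}[\ell_t(u)-\ell_t(x)]\le\frac M2\big[|Y_J|(\lambda+\dist(x,K))-|J|\dist(x,K)\big]\le Mq\lambda\le\Delta/2 .
\]
Any interval consists of complete stages, zero losses and at most two partial stages. Thus $\Delta_T^\star\le\Delta$ for every realization, and averaging gives a fixed sequence.\qed

\end{document}
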